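\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\lon}{\mskip1mu{:}\mskip1mu}
\newcommand{\rd}[1]{\lfloor #1\rfloor}
\newcommand{\df}{\operatorname{df}}
\newcommand{\cM}{\mathcal{M}}

\title{A Third Proof Technique for Non-Shannon-type Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce a technique for proving unconditional linear information inequalities. Any linear entropy inequality for random linear maps over $\F_2$ remains valid for arbitrary random variables, once we add a constant multiple of a Shannon-type expression that measures their failure to be linear. Applied to the finite field Kakeya theorem, this gives an inequality on $4095$ variables, explicit up to one constant that we do not compute. We prove that it follows neither from the copy lemma, even with tuples and balancing, nor from the Ahlswede--K\"orner rule, and that it is not a limit of inequalities that do.
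\end{abstract}

\section{Introduction}

A linear inequality between joint entropies that holds for every distribution is called an information inequality. Converse theorems are made of such inequalities, and the same ones govern Kolmogorov complexity and the indices of subgroups in finite groups. The oldest is Shannon's basic inequality
\[ I(A\lon B|C)\ge 0, \]
whose consequences are said to be of \emph{Shannon type}.

Zhang and Yeung \cite{ZY} found the first inequality of another kind by adjoining a conditionally independent copy of a variable. Makarychev \emph{et al.} \cite{MMRV} obtained more from a coding lemma of Ahlswede and K\"orner. Kaced \cite{Kaced} wrote both arguments as inference rules, and showed that they are interchangeable once inequalities are balanced in the sense of Chan \cite{Chan}. Both are thus covered by the copy lemma, whose general form copies several variables at once \cite{DFZ}. The survey \cite{Csirmaz} records as unknown whether this lemma captures the whole entropy region. Validity was recently shown to be undecidable \cite{Undec}, so some valid inequalities have no finite derivation. That fact does not prevent them from being limits of derivable ones.

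We present a third technique and prove that it goes beyond the first two. It lifts inequalities from random linear maps over $\F_2$ to arbitrary random variables, which makes the polynomial method available. From Dvir's theorem on Kakeya sets \cite{Dvir,DKSS} we get the inequality
\begin{equation}\label{eq:main}
12\,H(X_{\ell_\infty})\le\sum_{t\in\F_{16}}H(X_{\ell_t})+C\Delta .
\end{equation}
The variables are indexed by the nonzero vectors of $\F_{16}^2\oplus\F_2^4$, the $\ell_t$ and $\ell_\infty$ are the lines through the origin of $\F_{16}^2$, the term $\Delta$ is an explicit Shannon-type expression, and $C$ is an absolute constant. We also construct a polymatroid that survives any number of copy steps and violates \eqref{eq:main} for every $C$.

It is known that suitable \emph{exact} entropy constraints force a group structure \cite{Matus}. An unconditional inequality must tolerate errors proportional to the entropies. In that regime one expects only a rough group, in the sense of Gowers and Long \cite{GL}, whose laws hold up to short lists of possible outcomes. Most of our work goes into replacing a rough vector space over $\F_2$ by a genuine one.

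Section~\ref{sec:rough} studies rough spaces, Section~\ref{sec:frames} builds them from approximate linear dependencies, and Section~\ref{sec:model} makes them exact. The technique is presented in Section~\ref{sec:rule} and compared with the earlier ones in Section~\ref{sec:compare}.

\subsection{Preliminaries}

Random variables take finitely many values, logarithms are binary, and $X_S=(X_i)_{i\in S}$. Vector spaces are over $\F_2$ unless stated otherwise. Constants in $O(\cdot)$ are absolute unless a dependence is indicated.

The Ruzsa distance is $d[X;Y]=H(X+Y)-\frac12H(X)-\frac12H(Y)$, with $X,Y$ taken independent. A \emph{conditional law} $(X|Z)$ is the weighted family of the laws of $X$ given $Z=z$, called its members. Entropies and distances of conditional laws are averages over independently drawn members.

We use the following facts from \cite{Tao,GGMT}. The distance satisfies the triangle inequality, $|H(X)-H(Y)|\le2d[X;Y]$, and $d[X;Y|Z]\le d[X;Y]+\frac12I(Y\lon Z)$. For independent variables,
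\begin{equation}\label{eq:KV}
0\le H(X{+}Y{+}Z)-H(X{+}Y)\le H(X{+}Z)-H(X),
\end{equation}
\begin{multline}\label{eq:fib}
d[Z_1{+}Z_3;Z_2{+}Z_4]+d[Z_1|Z_1{+}Z_3;Z_2|Z_2{+}Z_4]\\
+I(Z_1{+}Z_2\lon Z_1{+}Z_3|{\textstyle\sum}Z_i)=d[Z_1;Z_2]+d[Z_3;Z_4].
\end{multline}
If $T_1+T_2+T_3$ is constant, the members $F$ of $(T_1|T_3)$ satisfy the entropic Balog--Szemer\'edi--Gowers inequality
\begin{equation}\label{eq:BSG}
\mathbb{E}\,d[F;F]\le{\textstyle\sum_{i<j}}I(T_i\lon T_j).
\end{equation}

We also use Lupanov's bound \cite{Lupanov}: any $k$ linear forms in $k$ variables over $\F_2$ can be computed with $O(k^2/\log k)$ additions.

Finally, $K$ is prefix complexity relative to an oracle \cite{SUV}. We put $K(x\|y)=K(x,y)-K(y)$ and define mutual informations of strings from unconditional complexities. The basic inequality then holds up to $O(1)$, and at most $O(2^\rho)$ strings $x$ have $K(x\|y)\le\rho$. Up to $O(1)$,
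\[ K(x\|y)\le K(x|y)\le K(x\|y)+K(K(y)), \]
\begin{equation}\label{eq:coding}
K(z|x)\le-\log{\textstyle\sum_y}2^{-K(y|x)-K(z|y)}.
\end{equation}
If the oracle contains the law of $X$, then $\mathbb{E}K(X)=H(X)+O(1)$.

\section{Rough Spaces}\label{sec:rough}

We fix a sequence of constants $(c_j)$, namely the one produced by Lemma~\ref{lem:space}.

\begin{definition}[Rough Space]
Let $\delta\ge1$. A \emph{$\delta$-rough space} is a finite subset $V\ni0$ of a vector space, together with a finite set $N\ni0$, such that $V+V\subseteq V+N$ and every translate of $jN=N+\dots+N$ contains at most $2^{c_j\delta}$ points of $V$.
\end{definition}

Put $n=\log|V|$. For $w\in jV$, with $j\ge1$ least, fix a \emph{rounding} $\rd w\in V\cap(w+(j-1)N)$. A sum of $V$-valued random variables always stands for its rounding. A map $x$ from a vector space to $V$ is \emph{nearly linear} if $x_u+x_v+x_{u+v}\in O(1)N$ for all $u,v$. We write $\lesssim$ and $\simeq$ for $\le$ and $=$ up to $O(\delta)$.

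Two expressions of bounded length that agree as formal sums differ by an element of $O(1)N$, so each determines the other up to $O(\delta)$ bits. The facts on the Ruzsa distance quoted above are proved by applying the basic inequality to boundedly many sums of conditionally independent copies. They therefore hold in $V$ up to $O(\delta)$.

\subsection{Subgroups}

Given $X$ and $Y$, take independent copies $X_1,X_2,Y_1,Y_2$ with sum $S$, and put
\begin{gather*}
P_1=X_1{+}Y_2,\quad Q_1=Y_1{+}X_2,\\
P_2=X_1{+}X_2,\quad Q_2=Y_1{+}Y_2,\\
A_i=(X_1|P_i),\quad B_i=(Y_1|Q_i),\quad I_i=I(X_1{+}Y_1\lon P_i|S).
\end{gather*}
We have $(X_1+Y_1)+P_1+P_2=S$, and $I(P_1\lon P_2|S)\simeq I_2$ by symmetry. So by \eqref{eq:BSG} the members $F$ of $A_1+B_1$ satisfy
\begin{equation}\label{eq:end}
\mathbb{E}\,d[F;F]\lesssim I_1+2I_2 .
\end{equation}
The next lemma is the argument of Gowers, Green, Manners and Tao \cite{GGMT}, stopped at the level of the noise.

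\begin{lemma}\label{lem:pfr}
There is a constant $C_0$ such that every law $X$ on $V$ is at distance $O(d[X;X]+\delta)$ from a law $G$ with $d[G;G]\le C_0\delta$.
\end{lemma}
\begin{IEEEproof}
Let $d=d[X;Y]$. By \eqref{eq:fib}, $d[P_i;Q_i]+d[A_i;B_i]+I_i\simeq2d$. Either one of these four distances is at most $7d/8$, or $I_1,I_2\lesssim d/4$ and \eqref{eq:end} gives $\mathbb{E}\,d[F;F]\lesssim3d/4$. Each law involved is a sum of at most two of the copies, conditioned on $O(d+\delta)$ bits of information about it. Its mean distance from $X$ is therefore $O(d+\delta)$. By averaging, some pair of members $X',Y'$ has $d[X';Y']\lesssim 9d/10$ and $d[X;X']=O(d+\delta)$. Start from $Y=X$ and iterate until $d=O(\delta)$.
\end{IEEEproof}

We call such a law $G$ a \emph{subgroup}. The uniform law on $V$ is one. The quantity
\[ \sigma_G(X)=H(X+G)-H(X)\simeq I(G\lon X+G) \]
measures how far $X$ is from being $G$-invariant. Up to $O(\delta)$, it can only grow when $X$ is conditioned further. By \eqref{eq:KV}, for arbitrary laws,
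\begin{gather}
0\lesssim\sigma_G(X+Y)\lesssim\sigma_G(X),\label{eq:s1}\\
\sigma_G(X)\lesssim\sigma_{G'}(X)+\sigma_G(X+G').\label{eq:s2}
\end{gather}
Write $G'\sqsubseteq G$ if $\sigma_{G'}(G)\simeq0$. In that case \eqref{eq:s2} holds with $\simeq$. A conditional law $X$ is \emph{$\eta$-spread in $G$} if $\sigma_G(X+G')\lesssim\eta\,\sigma_G(G')$ for every subgroup $G'$. Then every $X+Y$ is $\eta$-spread as well, and
\begin{equation}\label{eq:spread}
\sigma_G(X+Y)\lesssim\sigma_{G'}(X+Y)+\eta\,\sigma_G(G').
\end{equation}

\begin{lemma}\label{lem:spread}
Let $G,G'$ be subgroups and $0<\eta\le1$.
\begin{enumerate}[(a)]
\item There is a subgroup $G\wedge G'\sqsubseteq G,G'$ with entropy $\gtrsim H(G)-\sigma_G(G')$.
\item Any three conditional laws $X_i$ are $\eta$-spread in a subgroup $G_1\sqsubseteq G$ with $\eta\,\sigma_G(G_1)\lesssim\sum\sigma_G(X_i)$.
\item If $X$ is $\eta$-spread in $G$, then so is $(X|X+G)$.
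\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Let $F=(G|G+G')$. Then $H(F)\simeq H(G)-\sigma_G(G')$, and $d[F;F]\simeq0$ by \eqref{eq:fib}. For its members $F_s$, the means of $d[F_s;F_s]$ and $|H(F_s)-H(F)|$ are thus $O(\delta)$. The mean of $\sigma_{F_s}(G)$ is at most $d[G;G]$. Likewise the mean of $\sigma_{F_s}(G')$ is $O(\delta)$, because $F_s$ is a translate of a member of $(G'|G+G')$. Choose $s$ by Markov's inequality and apply Lemma~\ref{lem:pfr}.

(b) Let $G_1$ minimize $\Psi(G_1)=\sum\sigma_{G_1}(X_i)+\eta\,\sigma_G(G_1)$. Replacing $G_1$ by $G\wedge G_1$ increases $\Psi$ by at most $O(\delta)$, so we may take $G_1\sqsubseteq G$. Comparison with $\Psi(G)$ gives the stated bound. For any $G'$, the subgroup $G''=G_1\wedge G'$ has $\sigma_G(G'')\lesssim\sigma_G(G_1)+\sigma_{G_1}(G')$, while
\[ \sigma_{G_1}(X_i)-\sigma_{G''}(X_i)\simeq\sigma_{G_1}(X_i{+}G'')\gtrsim\sigma_{G_1}(X_i{+}G'). \]
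Now use $\Psi(G_1)\lesssim\Psi(G'')$.

(c) Let $\bar X=(X|X+G)$ and $G''=G\wedge G'$. Then $H(\bar X+G''+G)\simeq H(G)$, and the chain rule gives $H(\bar X+G'')\gtrsim H(X+G'')+H(G)-H(X+G)$. Hence
\[ \sigma_G(\bar X{+}G')\lesssim\sigma_G(\bar X{+}G'')\lesssim\sigma_G(X{+}G'')\lesssim\eta\,\sigma_G(G''), \]
and $\sigma_G(G'')\lesssim\sigma_G(G')$ by (a).
\end{IEEEproof}

\subsection{One Sum is Enough}

A single addition makes a law almost invariant under a large subgroup. It is essential below that $f$ does not depend on $\lambda$. The induction is modeled on the almost-additivity theorem of Cohen and Zakharov (see \cite{Park}).

\begin{lemma}\label{lem:absorb}
There is a constant $f$ with the following property for every $\lambda>0$. If $G$ is a subgroup, $a\ge0$, and $X,Y$ are conditional laws with $\sigma_G(X)+\sigma_G(Y)\le a$, then some subgroup $G_1$ has
\[ \sigma_G(G_1)=O_\lambda(a+\delta),\qquad\sigma_{G_1}(X+Y)\le\lambda a+f\delta . \]
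\end{lemma}
\begin{IEEEproof}
For $\lambda=1$ take $G_1=G$. Assume the claim for some $\lambda\le1$, with implied constant $M\ge1$. We prove it for $(1-c)\lambda$, where $c>0$ is absolute. Let $\varepsilon$ be a small multiple of $\lambda$, and $\eta=\varepsilon^2/M$.

We have $\sigma_G(A_1)\simeq I(G\lon X_1{+}G,\,Y_2{+}G)\lesssim a$, and similarly $\sigma_G(A_2)\lesssim2a$. By Lemma~\ref{lem:spread}(b), choose $G_1\sqsubseteq G$ in which $X,A_1,A_2$ are $\eta$-spread. It satisfies the first bound.

Replace $X$ and $Y$ by $(X|X+G_1)$ and $(Y|Y+G_1)$. Up to $O(\delta)$, this can only increase $\sigma_{G_1}(X+Y)$. It amounts to conditioning each $A_i$ twice in the same way, so $X,A_1,A_2$ remain spread. Every law $T$ formed from the four copies now has $H(T+G_1)\simeq H(G_1)$, whence
\[ \sigma_{G_1}(T)\simeq\df(T):=H(G_1)-H(T). \]
Moreover $\df(X)+\df(Y)\lesssim a$. Put $s=\df(X+Y)$. The chain rule gives
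\begin{gather*}
\df(P_i)+\df(Q_i)+\df(A_i)+\df(B_i)\lesssim2a,\\
\df(P_i+Q_i)+\df(A_i+B_i)\simeq2s+I_i .
\end{gather*}
Apply the hypothesis inside $G_1$ to $(P_i,Q_i)$ and to $(A_i,B_i)$. Since $P_i$ and $A_i$ are spread, \eqref{eq:spread} yields
\begin{equation}\label{eq:up}
2s+I_i\lesssim2(\lambda+\varepsilon)a+2f\delta\qquad(i=1,2).
\end{equation}

We now bound $s$ in terms of $\iota=I_1+I_2+\delta$, which is $O(a+\delta)$. Let $A^z,B^w$ be the members of $A_1,B_1$, and $F^{zw}=A^z+B^w$. By \eqref{eq:end} and Lemma~\ref{lem:pfr} there are subgroups $G^{zw}$ at mean distance $O(\iota)$ from $F^{zw}$. By \eqref{eq:s2}, the mean of $\sigma_{G_1}(G^{zw})$ is $O(a+\delta)$. For each $w$, choose $G^w\sqsubseteq G_1$ in which $B^w$ is $\varepsilon$-spread. The mean of $\sigma_{G_1}(G^w)$ is $O(a+\delta)/\varepsilon$. Two uses of \eqref{eq:spread} give
\begin{align*}
\sigma_{G^w}(F^{zw})&\lesssim\sigma_{G^{zw}}(F^{zw})+\varepsilon\,\sigma_{G_1}(G^{zw}),\\
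\sigma_{G_1}(A_1+B^w)&\lesssim\sigma_{G^w}(A_1+B^w)+\eta\,\sigma_{G_1}(G^w).
\end{align*}
Averaging, $s\le\df(A_1+B_1)\le C_1(\iota+\varepsilon a)$ with $C_1$ absolute. Together with \eqref{eq:up},
\[ (1+4C_1)s\le4C_1(\lambda a+f\delta)+O(\varepsilon a+\delta), \]
where the implied constant does not depend on $f$. For $f$ large and $\varepsilon/\lambda$ small, this is the claim.
\end{IEEEproof}

\subsection{Nearly Linear Arrays}

\begin{lemma}\label{lem:table}
For every $k$ there is a random nearly linear map $B\colon\F_2^k\to V$ whose law is $GL_k$-invariant, such that $H(B_u|B_W)\ge n-O_k(\delta)$ for all subspaces $W$ and all $u\notin W$.
\end{lemma}
\begin{IEEEproof}
Take independent uniform $s_1,\dots,s_k\in V$ and put $A_u=\rd{\sum u_is_i}$. The table $c$ of all $\rd{A_u+A_v+A_{u+v}}$ has entropy $O_k(\delta)$. Let $A'$ be a conditionally independent copy of $A$ given $c$. Then $B=A+A'$ is nearly linear, because the entries of $c$ cancel. The values of $A$ on any basis determine $A$ up to $O_k(\delta)$ bits, so
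\[ H(B_u|B_W)\gtrsim H(A_u|A_W,c)\ge n-O_k(\delta). \]
Finally, compose $B$ with a uniform element of $GL_k$.
\end{IEEEproof}

\begin{lemma}\label{lem:array}
For all $D$ and $\varepsilon>0$ there are a random nearly linear map $x\colon\F_2^D\to V$ and a variable $\Omega$ such that the entropies $H(x_S|\Omega)$ are $GL_D$-invariant,
\[ \nu:=H(x_u|\Omega)\ge n-O_{D,\varepsilon}(\delta)\qquad(u\ne0), \]
and $I(x_U\lon x_{U'}|\Omega)\le\varepsilon\delta$ for subspaces with $U\cap U'=0$.
\end{lemma}
\begin{IEEEproof}
Let $k$ be a large multiple of $4D$, and let $S$ be the sum of two independent maps from Lemma~\ref{lem:table}. The conditional law $(B_u|B_W)$ is the same for all hyperplanes $W$ and all $u\notin W$. Apply Lemma~\ref{lem:absorb} to it, starting from the uniform law, with $\lambda$ so small that $\lambda a\le\delta$. We get a subgroup $G$ with $h:=H(G)\ge n-O_k(\delta)$ and $\sigma_G(S_u|S_W)\simeq0$.

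Call $z_u=S_u+G$ an observation at $u$, each observation using a fresh copy of $G$. Then
\[ H(S_u|z_u)\lesssim h\lesssim H(S_u|S_W,z_u),\quad I(S\lon z_{u+v}|z_u,z_v)\simeq0 . \]
Observations are independent given $S$. So by Lupanov's bound, given observations on a basis, any $k$ further ones carry at most $R=O(k^2\delta/\log k)$ bits about $S$.

Let $Z$ consist of observations on a fixed basis. Let $\phi_i(j)$ be the mean of $H(S_U|S_W,Z)$ over subspaces with $\dim U=i$, $\dim W=j$ and $U\cap W=0$. It decreases with $j$. For a random linearly independent list $\mathbf u$ of length $j$,
\[ j\phi_1(j)\le\mathbb{E}H(S_{\mathbf u}|Z)\le j(h+O(\delta))+R . \]
If instead $\mathbf u$ completes a basis of $W$, then
\begin{align*}
(k-j)\phi_1(j)&\ge\mathbb{E}H(S_{\mathbf u}|S_W,z_{\mathbf u})-R\\
&\ge(k-j)(h-O(\delta))-R .
\end{align*}
Thus $\phi_1(j)=h+O(k\delta/\log k)$ for $k/4\le j\le3k/4$. Also $i\phi_1(j+i)\le\phi_i(j)\le i\phi_1(j)+O_i(\delta)$. Hence $\sum_{i\le D}\phi_i$ drops by $O_D(k\delta/\log k)$ between $k/4$ and $k/2$. For $k$ large it drops by at most $\varepsilon\delta$ on some interval $[j,j+D]$.

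Take a uniformly random injective linear map from $\F_2^j\oplus\F_2^D$ to $\F_2^k$. Let $x$ be $S$ on the second summand. Let $\Omega$ consist of the map, of $Z$, and of $S$ on the first summand.
\end{IEEEproof}

The entries of $x$ are almost independent, but their linear relations still hold only up to $O(\delta)$. We next find two arrays whose \emph{mutual information} is linear to a much higher precision. The second-difference argument is akin to polarization \cite{Arikan}. We abbreviate $a_{\langle u\rangle}$ to $a_u$.

\begin{lemma}\label{lem:pair}
For every $\varepsilon_0>0$ there are a random nearly linear map $x\colon\F_2^4\to V$, tuples $a_U,b_U$ increasing with the subspace $U\subseteq\F_2^4$, and a variable $\Omega$, such that given $\Omega$, for distinct nonzero $u,v$:
\begin{enumerate}[(i)]
\item $x_u$ is an entry of $a_u$ and leaves $2^{O_{\varepsilon_0}(\delta)}$ possible values for $a_u$, while $b_u$ has at most $2^{n+O_{\varepsilon_0}(\delta)}$ values;
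\item $I(a_u\lon a_U)$ and $I(b_u\lon b_U)$ are at most $\varepsilon_0\delta$ if $u\notin U$;
\item $I(a_{\langle u,v\rangle}\lon b_{\langle u,v\rangle})\le I(a_u\lon b_u)+I(a_v\lon b_v)+\varepsilon_0\delta$;
\item $I(a_u\lon b_u)\ge n-O_{\varepsilon_0}(\delta)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $r$ be large, $\varepsilon=1/r$, and $D$ large in terms of $r$. Apply Lemma~\ref{lem:array} and condition on its $\Omega$ throughout. In $\F_2^D$ take a direct sum $P\oplus P'\oplus\Lambda\oplus\Lambda'$, with $\dim P=r$, an isomorphism $u\mapsto u'$ from $P$ to $P'$, and long complete flags $(\Lambda_t)$, $(\Lambda'_t)$. Let $Z=(x_{e+e'})$, where $e$ runs over a basis of $P$. For $U\subseteq P$ put
\[ A_U^t=x_{U+\Lambda_t},\quad B_U^t=x_{U'+\Lambda'_t},\quad J_t(U)=I(A^t_U\lon B^t_U|Z). \]
If $\dim U=j$, then
\begin{equation}\label{eq:J}
J_t(U)=j\nu+O(r^2\delta/\log r).
\end{equation}
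Indeed, $J_t(U)\le\varepsilon\delta+I(A^t_UB^t_U\lon Z)$, and $r-j$ of the vectors $e+e'$ are independent modulo $U+U'+\Lambda+\Lambda'$. This gives the upper bound. For the lower bound, take a basis $\mathbf u$ of $U$. Then $H(x_{\mathbf u'}|Z)\gtrsim j\nu$, whereas $H(x_{\mathbf u'}|x_{\mathbf u},Z)=O(r^2\delta/\log r)$ by Lupanov's bound.

Fix $m$. For $W\subseteq U\subseteq P$, the entropy $H(A_U^m|A_W^t)$ decreases with $t\ge m$ and stays within $O_{r,m}(\delta)$ of $\nu\dim(U/W)$. So for some $t=t(m)$, bounded in terms of $r$ and $m$, all these entropies drop by at most $\varepsilon\delta$ between $t$ and $2t+2r$. Let $U\cap U_1=W$. The indices of $A^t_{U_1},B^t_{U_1},Z$ span a space of dimension at most $2t+2r$, which meets $U+\Lambda_t$ in $W+\Lambda_t$. By $GL_D$-invariance,
\begin{equation}\label{eq:CI}
I(A_U^m\lon A^t_{U_1}B^t_{U_1}Z\,|\,A_W^t)\le\varepsilon\delta .
\end{equation}
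The same holds with $A$ and $B$ exchanged. Now iterate $m\mapsto t(m)$. Since $J_t$ increases with $t$ and obeys \eqref{eq:J}, after $O_r(1)$ steps we reach $m$ and $t=t(m)$ with $J_t(U)\le J_m(U)+\varepsilon\delta$ for all $U$. The chain rule and \eqref{eq:CI} then give
\begin{equation}\label{eq:inc}
I(A_U^m\lon B_U^m|A_W^tB_W^tZ)=J_t(U)-J_t(W)+O(\varepsilon\delta).
\end{equation}

Let $\bar J(j)$ be the mean of $J_t$ in dimension $j$. By \eqref{eq:J}, some $j\le r-4$ has
\[ \bar J(j+2)-2\bar J(j+1)+\bar J(j)\le O(\delta/\log r). \]
Choose at random a $j$-dimensional $W$ and an embedding of $\F_2^4$ in $P$ that meets $W$ trivially. Add these choices and $A_W^t,B_W^t,Z$ to $\Omega$, and put $a_U=A^m_{W+U}$, $b_U=B^m_{W+U}$. Near linearity gives (i), \eqref{eq:CI} gives (ii), and \eqref{eq:inc} with \eqref{eq:J} gives (iii) and (iv).
\end{IEEEproof}

\section{From Dependencies to Rough Spaces}\label{sec:frames}

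We shall reduce $\delta$ all the way to a constant, so we cannot afford errors that grow with $n$. We therefore work with individual strings rather than long i.i.d.\ sequences.

\subsection{Extracting Common Information}

The following theorem and its proof by clusters are due to Romashchenko \cite{Rom03,Rom22}. We repeat the proof because we need it without the usual logarithmic error.

\begin{lemma}\label{lem:extract}
Let $\rho\ge1$. Suppose that $I(x\lon y|z)$, $I(x\lon z|y)$ and $I(y\lon z|x)$ are at most $\rho$, and that the seven integers $K(x),\dots,K(x,y,z)$ have complexity at most $\rho$. Then some string $w$ has $K(w|x)$, $K(w|y)$, $K(w|z)=O(\rho)$ and $K(w)=I(x\lon y)+O(\rho)$.
\end{lemma}
\begin{IEEEproof}
We omit terms $O(\rho)$, including in exponents. Let $m=K(z\|x,y)$ and $I=K(z)-m=I(x\lon y)$. The strings $t$ with $K(t|x),K(t|y)\le m$ and $K(x,y|t)\le K(x,y\|z)$ can be enumerated from $x,y$. They include $z$, so there are $2^m$ of them. Let $\mathcal C$ consist of those with $K(t\|x,y)\ge m$, which are most of them and include $z$. For $t\in\mathcal C$, the triple $(x,y,t)$ has the same complexities as $(x,y,z)$.

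Given $s\in\mathcal C$, three quarters of the $t\in\mathcal C$ have $I(s\lon t|xy)=0$. For these, the Shannon-type inequality
\[ I(s\lon t)\ge I(s\lon x)+I(s\lon y)-I(s\lon xyt)-I(x\lon y|t) \]
gives $I(s\lon t)\ge I$, that is, $K(s|t),K(t|s)\le m$. By \eqref{eq:coding}, $K(s'|s)\le m$ for all $s,s'\in\mathcal C$.

We now restore the error terms. For a suitable integer $\tau=O(\rho)$, the set $\mathcal C$ has at least $2^{m-\tau}$ members, with pairwise conditional complexities at most $m+\tau$. Enumerate all sets with these two properties. Keep a set if it shares fewer than $2^{m-3\tau-1}$ members with each set kept earlier. By inclusion--exclusion, every string lies in fewer than $2^{2\tau+1}$ kept sets.

Some kept set shares at least $2^{m-3\tau-1}$ members $t$ with $\mathcal C$. Let $w$ be its serial number. These $t$ have $K(w|t)=O(\rho)$, so \eqref{eq:coding} bounds $K(w|x)$, $K(w|y)$ and $K(w|z)$. Consequently $K(w)\le I+O(\rho)$. The reverse bound follows from $K(t|w)\le m+O(\rho)$.
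\end{IEEEproof}

\subsection{Frames and Elements}

Fix an oracle and integers $n$ and $\delta\ge1$ with $K(n)\le\delta$. We say that $y$ \emph{determines} $x$, written $x\prec y$, if $K(x\|y)=O(\delta)$. Two strings are \emph{equivalent} if they determine each other. In the rest of this section, constants may depend on the number of operations performed.

Let $\Gamma=\F_2^3$. A \emph{frame} is a family of strings $g=(g_\gamma)_{\gamma\in\Gamma}$ with $|K(g_S)-n\operatorname{rank}S|\le\delta$ for all $S$. An \emph{element} over $g$ is a family $a=(a_\gamma)_{\gamma\in\Gamma}$ for which
\[ K(a_\gamma)-n,\ \ K(a_{\gamma+\beta}\|a_\gamma g_\beta),\ \ K(g_\beta\|a_\gamma a_{\gamma+\beta}),\ \ I(a_0\lon g) \]
are at most $O(\delta)$. It is \emph{precise} if they are at most $\delta$. One should think of $a_\gamma$ as $a_0+g_\gamma$. The element is \emph{generic over} $Z$ if $K(a_0\|g,Z)\ge n-O(\delta)$. We write $a\approx a'$ if $a_\gamma\prec a'_\gamma$ for all $\gamma\ne0$. This is symmetric, since these entries have complexity $n+O(\delta)$.

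\begin{remark}\label{rem:many}
If one element is generic over $Z$, then there are $2^{n-O(\delta)}$ elements. They can be required to share with it any condition enumerable from $(g,Z)$ and $O(\delta)$ further bits. Indeed, the first three bounds, written with $K(\cdot|\cdot)$, are enumerable, and an enumerable set with a complex member is large. Most of its members have $K(a\|g)\ge n-O(\delta)$, which implies the fourth bound.
\end{remark}

\begin{lemma}\label{lem:sum}
If the element $r$ is generic over the element $a$, there is an element $r+a$ such that $(r+a)_0$ is equivalent to $r_0$ given $a_0$, and:
\begin{enumerate}[(a)]
\item For $\beta\ne0$, any two of $r_{\gamma+\beta}$, $a_\beta$, $(r+a)_\gamma$ determine the third. A string determined by each of two pairs $L_\beta=(r_{\gamma+\beta},a_\beta)$, $\beta\neq0$, is determined by $(r+a)_\gamma$.
\item Sums respect $\approx$, and $(r+a)+a\approx r$. If $a$ is also generic over $r$, then $r+a\approx a+r$.
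\item If $I(a_0b_0\lon g)=O(\delta)$ and $r$ is generic over $(a,b)$, then $(r+a)+b\approx(r+b)+a$. Both are $\approx r+c$ for any element $c$ with $c_0\prec a_0b_0$ and $c_{\alpha+\beta}\prec a_\alpha b_\beta$ for $\alpha,\beta\ne0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We omit terms $O(\delta)$. Let $\hat g$ be a frame, of any bounded dimension, with $I(R\lon\hat g)=0$. Give a string the label $\lambda$ if it has complexity $n$ and is equivalent to $\hat g_\lambda$ given $R$. A tuple with linearly independent labels is independent of $R$, and so is everything it determines. Therefore:
\begin{quote}
$(*)$ labeled strings that are determined by a tuple with independent labels have joint complexity $n$ times the rank of their labels.
\end{quote}

Take $R=a_0$, and extend $g$ by $\hat g_{e+\gamma}=r_\gamma$. For $\beta\neq0$ the string $a_\beta$ has label $\beta$. Fix $\gamma$ and a basis $\beta_1,\beta_2,\beta_3$. The tuple $(L_{\beta_1},g_{\beta_1+\beta_2},g_{\beta_1+\beta_3})$ determines all three $L_{\beta_i}$. By $(*)$, any one, two or three of them have complexity $2n$, $3n$ or $4n$. Lemma~\ref{lem:extract} gives a string $(r+a)_\gamma$ of complexity $n$ that each of them determines.

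This string is determined by $(R,r_\gamma,g_{\beta_i})$ for $i=1$ and for $i=2$, hence by $(R,r_\gamma)$. It is independent of $R$, so it has label $e+\gamma$. For any $\beta\ne0$, choose $\beta_i\ne\beta$ and apply $(*)$ to $(L_\beta,g_{\beta+\beta_i})$. This gives the first part of (a). The second part holds because $I(L_\beta\lon L_{\beta'})=n$. Applying $(*)$ to $(L_\beta,g_\alpha)$ with $\alpha\ne0,\beta$ shows that $r+a$ is an element.

All of (b) follows from (a). For (c) take $\hat g=g$ and $R=r_0a_0b_0$. For a basis $\alpha,\beta,\gamma$, the tuple $(a_\alpha,b_\beta,r_\gamma)$ determines the entry $\alpha+\beta+\gamma$ of each of the three sums. These entries have the same label, and $(*)$ applies.
\end{IEEEproof}

\subsection{The Rough Space of a Frame}

Addition is only generically defined. We complete it in the manner of Weil \cite{Weil}.

\begin{lemma}\label{lem:space}
There is a sequence $(c_j)$ for which the following holds. Let $A$ be a set of at least $2^{n-\delta}$ precise elements. The vector space with basis $A$ contains a $\delta$-rough space $(V,N)$ with $\log|V|=n+O(\delta)$ and these properties.
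\begin{enumerate}[(a)]
\item There is a map $a\mapsto\bar a$ from $A$ to $V$ with fibers of size $2^{O(\delta)}$. If $I(a_0b_0\lon g)$ and all $K(c_{\alpha+\beta}\|a_\alpha b_\beta)$ are at most $\delta$, then $\bar a+\bar b+\bar c\in4N$.
\item Suppose the oracle contains a $\delta_1$-rough space $V_1$ and its roundings, with $\delta_1\ge\delta$. Let $x\colon\Gamma\to V_1$ be nearly linear. Let $\Phi\colon A\to V_1$ be such that $a_\gamma$ and $\rd{\Phi a+x_\gamma}$ determine each other up to $O(\delta_1)$, and extend $\Phi$ linearly. Then $w\mapsto\rd{\Phi w}$ has fibers of size $2^{O(\delta_1)}$ on $V$ and takes $2^{O(\delta_1)}$ values on $N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Words.} Translations by any $a,b\in A$ commute up to $\approx$ on elements generic over $(a,b)$. To see this, take $s$ generic over everything in sight. Translation by $a$ is the composite of the translations by $s$ and by $s+a$. Each of these is generic over $b$, so Lemma~\ref{lem:sum}(c) applies to it and $b$.

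Call a vector $w$ a word, and the size of its support its length. For $w$ of bounded length and $r$ generic over $w$, adding the letters in turn defines $r+w$ up to $\approx$. If $s$ is generic over $(r,w)$, Lemma~\ref{lem:sum} gives
\[ (s+r)+(r+w)\approx s+w . \]
So for $r$ generic over each of $w$ and $w'$, the relation $r+w\approx r+w'$ is equivalent to $s+w\approx s+w'$, and does not depend on $r$. We write it $w\approx w'$. It is compatible with addition of words.

\emph{Counting.} Fix the constant in ``generic'' so that nine tenths of $A$ are generic over any given string, and fix one result $r+w$ for each such $r$ and $w$. Write $w\sim w'$ if $r+w=r+w'$ for some $r\in A$. This implies $w\approx w'$. For any finite family of words, some $r\in A$ is generic over half of them and over any one further string. There are at most $2^{n+O(\delta)}$ possible results, and at most $2^{O(\delta)}$ of them are $\approx$ a given one. Moreover, for fixed $r$ and $t$, the result $r+(t+a)$ leaves $2^{O(\delta)}$ possibilities for $a\in A$, by Lemma~\ref{lem:sum}(a).

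Let $V\ni0$ be a maximal set of words of length at most $2$, no two related by $\sim$. By the above, $|V|\le2^{n+O(\delta)}$, and each word of bounded length is $\approx$ at most $2^{O(\delta)}$ members of $V$. Choose $\bar a\in V$ with $\bar a\sim a$. The same count bounds the fibers of this map, so $|V|\ge2^{n-O(\delta)}$.

Let $T\ni0$ be a maximal set of words of length at most $4$ such that $t+a\not\sim t'+a'$ for $t\ne t'$ and $a,a'\in A$. Counting the results $r+(t+a)$ gives $|T|\,|A|\le2^{n+O(\delta)}$, so $|T|\le2^{O(\delta)}$. By maximality, each word of length at most $4$ is $\approx t+v$ for some $t\in T$ and $v\in V$.

Let $N$ be the set of all $t+z$, where $t\in T$ and $z\approx0$ has length at most $10$. Here we fix the constant in $\approx$, large enough to cover the words just found, the words $a+\bar a$, and the words $a+b+c$ of (a). The latter are $\approx0$ by Lemma~\ref{lem:sum}(b,c). Then $V+V\subseteq V+N$ and (a) holds. If $v,v_0\in V$ lie in one translate of $jN$, then $v\approx v_0+t$ for some $t\in2jT$. This leaves $2^{O_j(\delta)}$ choices of $v$, and defines $c_j$.

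\emph{Part (b).} Up to $O(\delta_1)$, the strings $(r+w)_\gamma$ and $\rd{\Phi r+\Phi w+x_\gamma}$ determine each other. This follows by induction on the length. The second string is determined by every pair $L_\beta$ of the last addition, hence by the first string. Together with one entry of $L_\beta$ it determines the other entry, so its complexity is at least $n-O(\delta_1)$, and the converse follows.

Take $r$ generic over half of a fiber in $V$. The results are distinct and determine one another up to $O(\delta_1)$, which bounds the fiber. Next take one word $z\approx0$ for each value of $\rd{\Phi z}$, and $r$ generic over half of these words. For them, $r_\gamma$ determines $\rd{\Phi r+\Phi z+x_\gamma}$ up to $O(\delta_1)$ when $\gamma\ne0$. So $\rd{\Phi z}$ takes $2^{O(\delta_1)}$ values, and the bound on $|T|$ concludes.
\end{IEEEproof}

\section{Making a Rough Space Exact}\label{sec:model}

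A rough space $V$, with $n=\log|V|$, is \emph{$\rho$-covered} if there is a map $F\colon\F_2^m\to V$ with $m\le n+\rho$, with at least $2^{n-\rho}$ values, and with at most $2^\rho$ \emph{carries} $\rd{F(u)+F(v)+F(u+v)}$.

\begin{proposition}[Halving the Noise]\label{prop:half}
There is a constant $\delta_0$ such that for every $\delta$-rough space $V$ with $\delta\ge\delta_0$ there is a $(\delta/2)$-rough space $V'$ with $\log|V'|=n+O(\delta)$ and the following property: if $V'$ is $\rho$-covered, then $V$ is $(\rho+O(\delta))$-covered.
\end{proposition}
\begin{IEEEproof}
Apply Lemma~\ref{lem:pair}. For each value of $\Omega$, put $V$, $N$, the roundings and the conditional law in the oracle. Below, $\delta'$ is an integer of the form $O(\varepsilon_0\delta)+O_{\varepsilon_0}(\log\delta)$, which we enlarge a bounded number of times.

Compute informations with $K$ on a sample. The quantities in (ii), and for $U=\langle u,v\rangle$ the quantity
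\[ I(a_U\lon b_U)-I(a_u\lon b_u)-I(a_v\lon b_v)+I(a_u\lon a_v)+I(b_u\lon b_v), \]
are nonnegative up to a constant and have mean at most $\delta'$. By (i), $I(a_u\lon b_u)\le n+O_{\varepsilon_0}(\delta)$ on every sample. By Markov's inequality we can thus fix $\Omega$ and a sample for which (ii)--(iv) hold for the strings, with $\delta'$ in place of $\varepsilon_0\delta$.

We now omit terms $O(\delta')$. We have $I(a_U\lon b_U)=I(a_u\lon b_u)+I(a_v\lon b_v)$ for every basis $u,v$ of a plane $U$. Hence all $I(a_u\lon b_u)$ equal one integer $\theta=n+O_{\varepsilon_0}(\delta)$. Let $w=u+v$ and $h=(a_u,b_v)$. In the expansion
\[ 2\theta=I(a_u\lon b_U)+I(a_U\lon b_v|a_u)+I(a_U\lon b_U|h), \]
the first two terms are at least $\theta$. So $I(a_w\lon b_w|h)=0$ and $I(a_w\lon h)=I(a_w\lon b_v|a_u)\le\theta$. Symmetrically $I(b_w\lon h)\le\theta$. Since $I(a_w\lon b_w)=\theta$, the other two conditional mutual informations of the triple $(a_w,b_w,h)$ vanish too.

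By (i), (ii) and (iv), the complexities of this triple lie within $O_{\varepsilon_0}(\delta)$ of $n$ or $2n$, so they are described by $O_{\varepsilon_0}(\log\delta)$ bits. Lemma~\ref{lem:extract} gives a string $y_w$ of complexity $\theta$, determined by $a_w$ and by $b_w$. Both $a_U$ and $b_U$ determine $(y_u,y_v,y_w)$, whose complexity is therefore at most $2\theta$. With (ii), this gives $K(y_S)=\theta\operatorname{rank}S$ for all $S\subseteq\F_2^4$, taking $y_0$ empty.

Write $\F_2^4=\Gamma\oplus\langle e\rangle$. Then $y_\Gamma$ is a frame with parameters $\theta,\delta'$, and $(y_{e+\gamma})_\gamma$ is an element generic over $x_\Gamma$. Its entries and the points $\rd{x_e+x_\gamma}$ have complexity $O_{\varepsilon_0}(\delta)$ given each other. The existence of a point of $V$ playing this role of $x_e$ is an enumerable condition. By Remark~\ref{rem:many}, at least $2^{\theta-\delta'}$ precise elements $a$ have such a point $\Phi a$.

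Lemma~\ref{lem:space} gives a $\delta'$-rough space $(V',N')$. Fix $\varepsilon_0$ small and then $\delta_0$ large, so that $\delta'\le\delta/2$. If $F'$ covers $V'$, put $F=\rd{\Phi F'}$. By Lemma~\ref{lem:space}(b), the number of values shrinks, and the number of carries grows, by a factor of at most $2^{O(\delta)}$.
\end{IEEEproof}

\begin{theorem}[Linear Models]\label{th:model}
Let $V$ be a $\delta$-rough space and $\varepsilon>0$. For some $\rho\le O(\delta+\varepsilon n)+O_\varepsilon(1)$ there is a map $\pi\colon V\to\F_2^m$ whose fibers have size at most $2^\rho$, such that $\pi(x)+\pi(y)+\pi(z)$ takes at most $2^\rho$ values on the triples with $x+y+z\in4N$.
\end{theorem}
\begin{IEEEproof}
We first show that $V$ is $\rho$-covered. Apply Proposition~\ref{prop:half} repeatedly. The losses form a geometric series of sum $O(\delta)$, so for this step we may assume $\delta=\delta_0$.

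Let $b=\lceil1/\varepsilon\rceil$. We construct maps $F_L\colon\F_2^{Lb}\to V$ with $2^{O(L)}$ carries and at least $2^{Lb-O(L)}$ values, starting from $F_0=0$. Let $Y$ be the set of points of $V$ lying in $F_L(u)+F_L(u')+O(1)N$ for some $u,u'$. Then $|Y|\le2^{Lb+O(L+1)}$. Take $B$ from Lemma~\ref{lem:table} with $k=b$. For $v\ne0$ we have $H(B_v)\ge n-O_b(1)$, hence
\[ \Pr[B_v\in Y]\le O_b(1)/(n-\log|Y|). \]
As long as $Lb+O(L)\le n-O_b(1)$, some realization of $B$ avoids $Y$ at every $v\ne0$. Put $F_{L+1}(u,v)=\rd{F_L(u)+B_v}$. Different $v$ give different values. So the number of values is multiplied by $2^{b-O(1)}$, and the number of carries by $O(1)$. When the construction stops, $V$ is $(O(n/b)+O_b(1))$-covered.

Return to the given space, and let $F$ cover it with $\rho\ge\delta$ and set of carries $S$. Let $T\subseteq V$ be maximal such that the sets $\rd{t+F(\F_2^m)}$ are disjoint. Then $|T|\le2^{O(\rho)}$, and each $x\in V$ lies in $F(u)+T+S+O(1)N$ for some $u$, which we call $\pi(x)$. The fibers of $\pi$ have size $2^{O(\rho)}$. On the triples in the statement, $F(\pi(x)+\pi(y)+\pi(z))$ takes $2^{O(\rho)}$ values.

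It remains to bound a fiber $Q$ of $F$. A maximal packing by translates of $Q$ shows that $2^m/|Q|$ translates of $Q+Q$ cover $\F_2^m$. On each of them $F$ takes $2^{O(\rho)}$ values. Since $F$ has at least $2^{m-2\rho}$ values, $|Q|\le2^{O(\rho)}$.
\end{IEEEproof}

\section{The Lifting Technique}\label{sec:rule}

Let $E$ be a finite vector space. Consider arbitrary random variables $X_w$ indexed by $E\oplus\F_2^4$, with $X_0$ constant. Their \emph{defect} is
\begin{multline*}
\Delta=\sum_{u,v}H(X_{u+v}|X_uX_v)\\
+\sum_{W}\Big[H(X_E)+\sum_{w\in W}H(X_w)-H(X_EX_W)\Big],
\end{multline*}
where $W$ runs over the sets of four vectors that are independent modulo $E$. The inequality $\Delta\ge0$ is of Shannon type. Below, $U$ runs over the subspaces of $E$.

\begin{mdframed}[frametitle={\textsc{Rule L}},nobreak=true]
\begin{enumerate}[(A)]
\item Suppose that every random linear map $v\colon E\to\F_2^m$, for every $m$, satisfies
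\[ \textstyle\sum_U\alpha_UH(v_U)\ge0 . \]
\item Then we may infer the information inequality
\[ \textstyle\sum_U\alpha_UH(X_U)+C_E\big(\sum_U|\alpha_U|\big)\Delta\ge0, \]
\end{enumerate}
where the constant $C_E$ depends only on $\dim E$.
\end{mdframed}

\begin{theorem}\label{th:rule}
There are constants $C_E$ for which \textsc{Rule L} is correct.
\end{theorem}
\begin{IEEEproof}
Here constants may depend on $E$. Write $\F_2^4=\Gamma\oplus\langle e\rangle$ and $h=H(X_e)$. If $w,w'$ are independent modulo $E$, the pairs $(X_w,X_{w'})$ and $(X_w,X_{w+w'})$ have the same entropy up to $O(\Delta)$. It follows that $H(X_w)=h+O(\Delta)$ for all $w\notin E$.

Take $M$ independent samples, and put their law in the oracle. With probability $1-o(1)$ the outcome is typical, meaning that $K(X_S^M)=MH(X_S)+o(M)$ for all $S$. Let $n=\lceil Mh\rceil$ and $\delta=O(M\Delta)+o(M)$, with $\delta$ sufficiently large. On a typical outcome, $g=X^M_\Gamma$ is a frame, and $a^w=(X^M_{w+\gamma})_\gamma$ is a precise element for $w\in E\cup\{e\}$. The element $a^e$ is generic. By Remark~\ref{rem:many}, Lemma~\ref{lem:space} applies to the set $A$ of all precise elements.

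Fix a value of $g$ for which the outcome is typical with conditional probability $1-o(1)$, and whose empirical distribution is within $o(1)$ of the law of $X_\Gamma$. Condition on this value and on typicality. Then $X_U^M$ has entropy $MH(X_U)+O(\delta)+o(M)$.

Take $\pi$ and $\rho\ge\delta$ from Theorem~\ref{th:model}, and put $p_w=\pi(\overline{a^w})$ for $w\in E$. Each of $p_w$ and $X_w^M$ leaves $2^{O(\rho)}$ possibilities for the other. By Lemma~\ref{lem:space}(a), $p_u+p_w+p_{u+w}$ takes at most $2^\rho$ values. So the random linear map $v$ that agrees with $p$ on a basis of $E$ satisfies
\[ H(v_U)=MH(X_U)+O(M\Delta+\varepsilon Mh)+o(M). \]
Apply (A) to $v$ and divide by $M$. Let $M\to\infty$ and then $\varepsilon\to0$.
\end{IEEEproof}

For our example, let $E=\F_{16}^2$, and let $\ell_t$ and $\ell_\infty$ be the $\F_{16}$-lines spanned by $(1,t)$ and $(0,1)$. We use the bound of Dvir, Kopparty, Saraf and Sudan \cite[Theorem~1]{DKSS}: a subset of $\F_q^s$ containing a line in every direction has at least $(q/2)^s$ points.

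\begin{theorem}\label{th:ineq}
For some constant $C$, inequality \eqref{eq:main} is a $4095$-variable information inequality.
\end{theorem}
\begin{IEEEproof}
We check step (A), following Green and Ruzsa \cite[Section~6]{GR}. Given $v$, let $X$ and $Y$ be the additive maps $\mu\mapsto v(\mu,0)$ and $\mu\mapsto v(0,\mu)$ on $\F_{16}$. Such maps form an $\F_{16}$-space under $(tf)(\mu)=f(t\mu)$. We have $H(Y)=H(v_{\ell_\infty})$ and $H(X+tY)=H(v_{\ell_t})$. Replacing $(X,Y)$ by the tuple of independent copies of $(X+sY,Y)$, $s\in\F_{16}$, we may assume that all $H(X+tY)$ equal one number $h$. We must show $h\ge\frac34H(Y)$.

The typical sequences of length $M$ give a set $Q$ of at most $2^{Mh+o(M)}$ points that contains a line with each direction vector in a set $\mathcal D$, where $|\mathcal D|=2^{MH(Y)+o(M)}$. Let $s$ be least with $16^s\ge|\mathcal D|$. Under a random linear map to $\F_{16}^s$, the mean number of ordered pairs of distinct members of $\mathcal D$ that collide is at most $|\mathcal D|$. So some map sends $\mathcal D$ onto at least $16^s/32$ vectors, and $O(s)$ translates of this image cover $\F_{16}^s$. Adding $r$ to a direction moves the point with parameter $t$ by $tr$. Hence $O(s)$ translates of the image of $Q$ contain a line in every direction, and $O(s)|Q|\ge8^s\ge|\mathcal D|^{3/4}$. Let $M\to\infty$ and apply \textsc{Rule L}.
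\end{IEEEproof}

\section{Comparison of Proof Systems}\label{sec:compare}

\textsc{Rule ZY} of \cite{Kaced} removes the last term from an inequality
\[ f(X,Y)+g(Y,Z)+\alpha I(Z\lon X|Y)\ge0 . \]
We allow $X$, $Y$ and $Z$ all to be tuples. \emph{Balancing} for a variable $X_i$ subtracts $r_iH(X_i|\text{all others})$, where $r_i$ is the sum of the coefficients involving $X_i$.

\begin{definition}
\textsc{System Copy} is the smallest collection of inequalities, on any finite sets of variables, that contains the Shannon-type inequalities and is closed under nonnegative combinations, substitution of tuples for variables, \textsc{Rule ZY}, balancing, and limits.
\end{definition}

By \cite{Kaced}, this system also simulates the rule of Makarychev \emph{et al.} To show that \eqref{eq:main} lies outside it, we use a predimension and free amalgamation in the style of Hrushovski \cite{Hru}. The ratio $3/2$ that will appear is the one in Katz's barrier for elementary proofs of sum--difference estimates \cite{Katz}.

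In this section vector spaces are over $\F_{16}$. A \emph{configuration} is a finite vector space with some one-dimensional subspaces called \emph{points}, some two-dimensional subspaces called \emph{lines}, and a weight $\kappa(R)\ge0$ on each nonzero subspace $R$. Each line contains exactly $16$ points. If a subspace $U$ contains $p$ points and $l$ lines, put
\[ \partial(U)=3\dim U-p+13\,l-\textstyle\sum_{R\subseteq U}\kappa(R). \]
Call $U$ \emph{closed} if $\partial(U')\ge\partial(U)$ for all $U'\supseteq U$. For a set $\cM$ of lines not contained in $U$, let $e(\cM/U)$ be $16|\cM|$ minus the number of points outside $U$ that lie on these lines. We require that $0$ is closed and that
\begin{equation}\label{eq:sparse}
2e(\cM/0)\le3|\cM|-4\qquad\text{whenever }|\cM|\ge2 .
\end{equation}

\begin{lemma}\label{lem:sparse}
If $U$ is closed, then $2e(\cM/U)\le3|\cM|$ for every set $\cM$ of lines not contained in $U$.
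\end{lemma}
\begin{IEEEproof}
Write $e(\cM)=e(\cM/U)$. The \emph{degree} of a line in $\cM$ is the number of its points that lie in $U$ or on another line of $\cM$. Deleting a line of degree $d$ lowers $e$ by $d$, and lowers $\dim(U+\sum\cM)$ by at most $\max(2-d,0)$.

Let $|\cM|\ge2$, and let $i\le|\cM|$ of its lines have a point in $U$. Then $j=e(\cM)-i\le e(\cM/0)$, and the degrees add up to at most $i+2j\le i+3|\cM|-4$. So some line has degree at most $3$. If no line has degree at most $2$, then $i\ge4$ and
\begin{equation}\label{eq:four}
2e(\cM)=i+(i+2j)\ge3|\cM|+4 .
\end{equation}

Take a counterexample $\cM$ of least size, and with the largest $e$ for that size. By \eqref{eq:four}, each of its nonempty proper subsets has a line of degree at most $2$. Let $U'=U+\sum\cM$. Deleting lines of least degree in turn gives
\[ \dim(U'/U)\le2|\cM|-e(\cM)+\chi, \]
where $\chi=1$ if \eqref{eq:four} holds and $\chi=0$ otherwise. Let $\cM'\supseteq\cM$ consist of all lines in $U'$ but not in $U$. Delete lines of degree at most $3$ from it until $|\cM|$ remain. By the choice of $\cM$, this shows $e(\cM')-3|\cM'|\le e(\cM)-3|\cM|$. Therefore
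\begin{align*}
\partial(U')-\partial(U)&\le3\dim(U'/U)+e(\cM')-3|\cM'|\\
&\le3|\cM|-2e(\cM)+3\chi<0,
\end{align*}
a contradiction.
\end{IEEEproof}

Put $r(A)=\min_{U\supseteq A}\partial(U)$. Any minimizer is closed. A family $(A_i)$ of subspaces has the \emph{profile} $S\mapsto r(\sum_{i\in S}A_i)$.

\begin{proposition}\label{prop:sound}
Every inequality of \textsc{System Copy} holds for every profile.
\end{proposition}
\begin{IEEEproof}
Combinations, substitutions and limits are immediate.

\emph{Shannon-type inequalities.} Let $U$ be closed and $U'$ arbitrary. Let $\cM$ be the set of lines that lie in $U+U'$ but in neither summand. Each has at most one point in $U'$. By Lemma~\ref{lem:sparse}, they carry at least $(16-\frac32-1)|\cM|\ge13|\cM|$ points outside $U\cup U'$. Hence
\begin{equation}\label{eq:sub}
\partial(U+U')+\partial(U\cap U')\le\partial(U)+\partial(U').
\end{equation}
So $r$ is submodular. It is clearly monotone, and $r(0)=0$.

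\emph{Rule ZY.} Let $U$ be a minimizer for the span of $Y$. Glue two copies $E_1,E_2$ of the configuration along $U$, taking the direct sum over $U$ and adding no further points, lines or weights. A subspace $U'\supseteq E_1$ has
\[ \partial(U')=\partial(E_1)+\partial(U'\cap E_2)-\partial(U)\ge\partial(E_1). \]
So $E_1$ is closed, and likewise $E_2$.

To check \eqref{eq:sparse}, split $\cM$ into the set $\cM_1$ of its lines in $E_1$ and the rest $\cM_2$. Then $e(\cM/0)\le e(\cM_1/0)+e(\cM_2/U)$. By Lemma~\ref{lem:sparse}, this settles the case $|\cM_1|\ge2$, and symmetrically the case of two lines in $E_2$. Otherwise $|\cM|=2$, and two lines share at most one point.

By \eqref{eq:sub}, $\partial(U'\cap E_i)\le\partial(U')$ for every $U'$. Thus $0$ is closed and $r$ is unchanged on each $E_i$. Also $r(E_1+E_2)=r(E_1)+r(E_2)-r(Y)$. Take $X$ in $E_1$ and $Z$ in $E_2$. This profile has the same values of $f$ and $g$ as the original one, and has $I(Z\lon X|Y)=0$.

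\emph{Balancing.} Let $t$ be the value of $H(X_i|\text{all others})$ on the profile, and add $t$ to $\kappa(A_i)$. Then $r(A)$ becomes $\min(r(A),\,r(A+A_i)-t)$. So the profile drops by $t$ on the sets containing $i$ and is unchanged on the others. The original inequality at the new profile is the balanced inequality at the old one.
\end{IEEEproof}

\begin{theorem}[Independence of the Third Technique]
For no value of $C$ does inequality \eqref{eq:main} belong to \textsc{System Copy}.
\end{theorem}
\begin{IEEEproof}
In $\F_{16}^2\oplus\F_{16}^4$, take the single line $\F_{16}^2$, the sixteen points $\ell_t$, and $\kappa=0$. Let $X_w$ be the span of $w$, for $w\in\F_{16}^2\oplus\F_2^4$. Then $r(\ell_t)=2$ and $r(\ell_\infty)=r(\F_{16}^2)=3$. Every vector has rank at most $3$, and the whole space has rank $15$. So every term of $\Delta$ vanishes, and \eqref{eq:main} would read $36\le32$. Apply Proposition~\ref{prop:sound}.
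\end{IEEEproof}

\section{Conclusion}

A prover built on the copy lemma misses a valid inequality by a fixed margin, however many auxiliary variables it uses. \textsc{Rule L} supplies that inequality, and it turns every linear entropy inequality for random linear maps over $\F_2$ into an unconditional one. Its proof exploits finite alphabets in a way that copying does not: the noise is halved until it is a bounded number of bits, and a small exact group can then be seen through it. We have treated only characteristic two, and our constant is enormous. We do not know whether the copy lemma already falls short for four or five variables.

\end{document}
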